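# Local Markov Chains for Random Bayesian Networks Can Mix Exponentially Slowly under Constraints on Induced Width and Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds on the worst-case mixing time of Markov chains that generate uniformly distributed Bayesian networks with $n$ nodes, induced width at most $k$ and degree at most $d$. If $Cn^{2/3}\le k\le n/7$ for a large constant $C$, and $d=\lceil 0.999k\rceil$, every chain that deletes $o(k^2)$ arcs per step needs $\exp(\Omega(k^2))$ steps. This also holds for standard heuristic widths. With exact width and $k=\lfloor n/7\rfloor$, the algorithm PMMixed of Ide, Cozman and Ramos therefore has mixing time $\exp(\Theta(n^2))$. At that width, a suitable bound on the number of arcs forces exponential mixing time even when $d$ is a large constant.

## 1 INTRODUCTION

Algorithms for Bayesian networks are often tested on random networks, and such tests are meaningful only if the distribution of the networks is known. A popular way to control it is to run a Markov chain that adds and removes arcs, rejecting any move that violates the user's constraints. Melançon, Dutour and Bousquet-Mélou [14] did this for unconstrained directed acyclic graphs, and Ide and Cozman [8] added degree constraints. Ide, Cozman and Ramos [9] then gave an algorithm, PMMixed, for simultaneous constraints on induced width, degree and number of arcs. They proved convergence to the uniform distribution and reported fast mixing in experiments, but gave no rate.

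One would like to strengthen their theorem to polynomial mixing, perhaps after enriching the set of moves. Earlier work does not say whether this is possible. Kuipers and Moffa [12] estimate, without a complete proof, that about $n^4$ steps suffice when there are no constraints. Zou et al. [15] sample undirected graphs of treewidth at most $k$ exactly, without a Markov chain, in time polynomial in $n$ but non-elementary in $k$. Exponential lower bounds are known for chordal graphs lying between two given graphs [10], for a given Markov equivalence class [2], and for exponential random graph models [3]. In those results the bottleneck is built into an input graph or a non-uniform distribution. Here the input is only four integers, and the distribution is uniform. We know of no earlier superpolynomial lower bound for PMMixed with exact induced width.

We show that no polynomial guarantee holds in general. Take a degree bound $d$ smaller than the width bound $k$, and put $\eta=\min(10^{-3},1-d/k)$. Suppose that $7k\le n\le c\eta^2k\sqrt d$, where $c$ is a small absolute constant. For a suitable bound on the number of arcs, every chain that preserves the uniform distribution and deletes at most $c\eta^2kd$ arcs per step has mixing time at least $\exp(\eta^2kd/100)$. When $d\ge0.999k$, no bound on arcs is needed, and the result extends to the usual width heuristics. These statements are asymptotic, with poor constants, and they concern the worst initial state.

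The bottleneck comes from the interaction of the constraints. All maximal graphs of treewidth $k$ on $n$ nodes have equally many edges, and so equally many subgraphs. A degree bound breaks this tie and penalizes a junction of three long branches, because the nodes at the junction have too many potential neighbors. Those nodes must then use their edges sparingly, and this leaves spare degree to the first nodes of each branch. As a result, a branch with up to about $2k$ nodes pays no further penalty, while a longer branch pays for each additional node. To remove the junction, the chain must shorten a branch and move its nodes to places where they are more expensive. Things get worse before they get better.

Section 2 fixes terminology, and Section 3 proves the lower bound. Section 4 treats heuristic width and draws the consequences for PMMixed.

## 2 BASIC CONCEPTS

Undirected graphs on $V=\{1,\dots,n\}$ are identified with their sets of edges. The *skeleton* of a directed acyclic graph (DAG) is obtained by ignoring directions; degree and connectivity refer to the skeleton. The *moral graph* also joins any two parents of a node. The *induced width* of the DAG is the treewidth of its moral graph.

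Let $\Omega=\Omega(n,k,d,m)$ be the set of connected DAGs on $V$ with induced width at most $k$, degrees at most $d$ and at most $m$ arcs. We allow $m=\infty$.

A Markov chain on a set of DAGs is *$r$-local* if the uniform distribution is stationary and no transition removes more than $r$ edges from the skeleton. It may add or reverse any number of arcs, and it need not be reversible. Its *mixing time* is the least $t$ such that, from every initial state, the distribution after $t$ steps is within total variation distance $1/4$ of uniform. The mixing time is infinite if there is no such $t$.

We use the standard bottleneck bound [13]. Suppose that $\mathcal A$ contains at most half of the states, and that the chain can leave $\mathcal A$ only from a subset $\mathcal B$. Then

$$\text{mixing time}\ \ge\ \frac{|\mathcal A|}{4|\mathcal B|}.\tag{1}$$

Indeed, if the chain starts uniformly in $\mathcal A$, no state ever has probability above $1/|\mathcal A|$. So the chain leaves $\mathcal A$ within $t$ steps with probability at most $t|\mathcal B|/|\mathcal A|$.

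A *$k$-tree* is built from a clique on $k+1$ nodes by repeatedly joining a new node to a clique on $k$ nodes. We use the following standard facts (see [5]). A graph with more than $k$ nodes has treewidth at most $k$ exactly when it is a spanning subgraph of a $k$-tree. A $k$-tree on $V$ has $E$ edges, where

$$N=k(k+1)/2,\qquad E=kn-N.$$

Its $n-k$ cliques of size $k+1$, called *bags*, can be arranged in a *junction tree*. Adjacent bags share $k$ nodes, and the bags containing any given node form a subtree.

Root the junction tree at a bag $X$. Every other bag drops one node of its parent bag and introduces one new node. The nodes introduced in one component of the tree minus $X$ form a *branch* at $X$, and no edge joins different branches. An *ordering from $X$* lists $X$ first, and then the introduced nodes, taking parent bags before their children. In such an ordering each node lies in a common bag with all its earlier neighbors, and each node outside $X$ has exactly $k$ earlier neighbors. If a subgraph is directed along this ordering, its moral graph lies in the $k$-tree, so its induced width is at most $k$.

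Let $e_H(W)$ be the number of edges of a $k$-tree $H$ inside a set $W$ of at least $k$ nodes. The *deficiency* of $W$ is

$$\delta_H(W)=k|W|-N-e_H(W)=\sum_{i=1}^{|W|}\min(k,i-1)-e_H(W)\ \ge 0.$$

## 3 TRAPPING RANDOM DAGS

From now on we assume

$$1\le d<k,\quad \eta=\min\{10^{-3},\,1-d/k\},\quad 7k\le n\le c\eta^2k\sqrt d,\quad r=c\eta^2kd.\tag{2}$$

Constants in $O(\cdot)$ are absolute and do not depend on $c$, which is chosen last. For small $c$, condition (2) makes $d$ and $k$ as large as we need. It also gives $n\sqrt d\le c\eta^2kd$ and $nk/\sqrt d\le c\eta^2k^2$.

A *tripod* of a $k$-tree $H$ on $V$ is a partition of $V$ into a bag $S$ and three *legs* $A_1,A_2,A_3$, each with more than $k$ nodes, such that no edge joins different legs. An ordering from $S$ shows that exactly $k|A_i|$ edges meet $A_i$. Therefore

$$\delta_H(V\setminus A_i)=0,\quad\text{and exactly } N+\delta_H(A_i)\text{ edges join } S \text{ to } A_i.\tag{3}$$

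Put $\xi=\sum_i\delta_H(A_i)$. The tripod is *firm* if $\xi\le k^2/1000$ and each leg has at least $5k/4$ nodes.

The trap $\mathcal A$ is the set of states whose skeleton is contained in some $k$-tree on $V$ that has a tripod. Let $\mathcal B$ be the set of states of $\mathcal A$ whose skeleton $G$ satisfies $|G\setminus G'|\le r$ for the skeleton $G'$ of some state outside $\mathcal A$. An $r$-local chain can leave $\mathcal A$ only from $\mathcal B$.

We first bound $|\mathcal A|$ and $|\mathcal B|$ from above, which takes four lemmas. A skeleton lies in many $k$-trees, and the chain is not tied to any of them. The first lemma shows that a firm tripod cannot be lost by passing to a similar $k$-tree.

**Lemma 1** *Let $H,H'$ be $k$-trees on $V$. If $H$ has a firm tripod and $|H\setminus H'|\le k^2/1000$, then $H'$ has a tripod.*

*Proof.* All bags, branches and deficiencies below refer to $H'$. Put $t=\lceil k/10\rceil$, and let $W$ be any of the six sets $A_i$ and $V\setminus A_i$. By (3) and the hypotheses, $\delta_{H'}(W)\le k^2/500<t(t+1)/2$. This has two consequences.

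(i) *Some bag contains more than $k-t$ nodes of $W$.* Otherwise the $i$th node of $W$ in an ordering has at most $\min(k-t,i-1)$ earlier neighbors in $W$. Since $|W|>k$, the deficiency would be at least $t(t+1)/2$.

(ii) *Let $P$ be a branch at a bag $X$. If $W$ has at least $t$ nodes in $P$ and at least $t$ nodes outside $P\cup X$, then $|W\cap X|>k-t$.* To see this, let $W$ have $w_0$ nodes in $X$, $w_1$ in $P$ and $w_2$ elsewhere. An ordering from $X$ gives

$$e_{H'}(W)\le\sum_{i=1}^{w_0+w_1}\min(k,i-1)+\sum_{i=1}^{w_2}\min(k,w_0+i-1).$$

If $w_0\le k-t$, we get the contradiction

$$\delta_{H'}(W)\ge\sum_{i=1}^{t}\big[\min(k,w_0+w_1+i-1)-(w_0+i-1)\big]\ge\sum_{i=1}^t(t-i+1).$$

By (i), choose bags $X_i$ with $|X_i\cap A_i|>k-t$. Let $X$ be their median, that is, the bag on all three paths between them. Number the legs so that $|X\cap A_1|$ is largest.

For $i=2,3$ we have $|X\cap A_i|\le(k+1)/2$, so $X_i$ has at least $t$ nodes of $A_i$ outside $X$. These two sets of nodes lie in different branches at $X$. Applying (ii) to $V\setminus A_1$ gives $|X\cap A_1|\le t$. Hence $|X\cap A_i|\le t$ for all $i$.

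It follows that each $X_i$ differs from $X$, and that the sets $X_i\setminus X$ lie in three different branches $P_i$. The branch $P_i$ has more than $k-2t\ge t$ nodes of $A_i$. By (ii) applied to $A_i$, fewer than $t$ nodes of $A_i$ lie outside $P_i\cup X$. Thus $|P_i|>5k/4-2t\ge k$. Adding any remaining branches to $P_1$ gives a tripod. QED

The next lemma finds nodes of large degree in every long leg. It is in the spirit of the known fact that powers of paths minimize the sum of squared degrees among $k$-trees [4, 6].

**Lemma 2** *For $j\ge1$, a $k$-tree with $2k+j$ nodes has $j$ nodes whose degrees sum to at least $2kj$.*

*Proof.* Put $s=\min(k,j-1)$. The junction tree has $k+j\ge2s+1$ bags. Root it at a centroid and fix an ordering from the root. The branches have at least $2s$ nodes in total, and at least $s$ of these lie outside any one branch. So we can choose a final segment of each branch, with at most $s$ nodes in each segment and exactly $2s$ nodes in their union $W$.

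Suppose that $j>k$, so $s=k$. Later neighbors of a node of $W$ lie in its own segment. The degrees in $W$ therefore sum to at most $2k^2+k(k-1)$. All degrees sum to $2k(2k+j)-k(k+1)$, which leaves at least $2kj$ for the $j$ nodes outside $W$.

Suppose that $j\le k$, so $s=j-1$. Remove $W$ and the bags that introduce it. What remains is a subtree with $k+1-j$ bags besides the root. Each of these drops one node, so some set $U$ of $j$ nodes lies in all remaining bags. Each node of $U$ has $2k+1-j$ neighbors outside $W$.

The bag introducing the $i$th node of a segment is within distance $i$ of the remaining subtree. That node therefore has at least $j-i$ neighbors in $U$, and a segment of length $w\le j-1$ sends at least $wj/2$ edges to $U$. The degrees in $U$ sum to at least $j(2k+1-j)+j(j-1)=2kj$. QED

We count subgraphs with one Lagrange multiplier per node, as in the maximum entropy method for graphs with given degrees [1]. Put

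$$p=\frac{d}{2k(1-\eta)}\le\frac12,\qquad z=\frac p{1-p}\le1.$$

Note that $z=1$ when $d\ge0.999k$. Give a graph $G$ the *weight* $z^{|G|}$. The total weight of a family of subgraphs of a $k$-tree on $V$ is $(1+z)^E$ times its probability when each edge is kept independently with probability $p$.

For $y\ge0$ and $0<x\le p$ define

$$g(y)=-\frac1p\log(1-p+pe^{-y}),\qquad I(x)=x\log\frac xp+(1-x)\log\frac{1-x}{1-p}.$$

The function $g$ is increasing and concave, with $g(0)=0$ and $g'(y)=1/(p+(1-p)e^y)$. Direct calculation gives

$$e^{-y}\le g'(y)\le\frac1{1+y/2},\qquad I(pg'(y))=p\,[g(y)-yg'(y)],\qquad I''(x)\ge\frac1p.$$

Define $a,b>0$ by

$$2g'(2a)+3g'(a)=4(1-\eta),\qquad g'(2b)=1-\eta.\tag{4}$$

The bounds on $g'$ give $a<1$, $b\le2\eta$ and $0.1\le g'(2a)\le0.8$. Also $g'(a)\le0.9$. Otherwise $a<2/9$, and $g'(2a)\ge e^{-a}g'(a)$ would make $2g'(2a)+3g'(a)>4$. Consequently $g(a)\ge1-e^{-a}\ge0.1$, while $g(2b)\le4\eta$.

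The penalties for a junction and for a long leg are measured by

$$J=g(2a)+3g(a)-4(1-\eta)a=\frac{I(pg'(2a))+3I(pg'(a))}p,$$

$$\kappa=g(2b)-2(1-\eta)b=\frac{I((1-\eta)p)}p.$$

From $I''\ge1/p$ and $I(x)\le(x-p)^2/(p(1-p))$ we get $\eta^2/2\le\kappa\le2\eta^2$. All our counts will be compared with

$$\Lambda(s)=(1+z)^E\exp\big(-p\,[JN+\kappa k(n-sk)]\big).$$

Since $pk\ge d/2$, for $s\ge s'$ we have

$$\Lambda(s)/\Lambda(s')\ge\exp\big((s-s')\,\eta^2kd/4\big).\tag{5}$$

**Lemma 3** *Let $H$ have a tripod, let $u=\sum_i\max(0,|A_i|-2k)$, and let $M\subseteq H$. The subgraphs $G\subseteq H$ with degrees at most $d$ and $|G\cap M|\le r$ have total weight at most*

$$(1+z)^E\exp\Big(r-p\Big[JN+\kappa ku+\frac{\xi+|M|}{25}\Big]\Big).$$

*Proof.* Complete each leg with more than $2k$ nodes to a $k$-tree by adding $\delta_H(A_i)$ edges, and apply Lemma 2. This gives a set $U$ of $u$ nodes whose degrees in $H-S$ sum to at least $2ku-2\xi$. Put $\lambda_v=a$ on $S$, $\lambda_v=b$ on $U$, and $\lambda_v=0$ elsewhere.

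The indicator of the family is at most

$$\exp\Big(r-|G\cap M|+\sum_v\lambda_v(d-\deg_Gv)\Big).$$

Taking expectations, its probability is at most

$$\exp\Big(r+d\sum_v\lambda_v-p\sum_{vw\in H}g(\lambda_v+\lambda_w+\mathbf 1_{vw\in M})\Big).$$

For $y\le2$ we have $g(y+1)-g(y)\ge e^{-3}>1/25$. Concavity gives $g(b)\ge g(2b)/2$. With (3), the sum over edges is therefore at least

$$Ng(2a)+(3N+\xi)g(a)+(ku-\xi)g(2b)+|M|/25.$$

Finally, $d\sum_v\lambda_v=p(1-\eta)(4aN+2bku)$ and $g(a)-g(2b)>1/25$. QED

When $d$ is constant there are too many $k$-trees for a union bound, so we group them.

**Lemma 4** *There is a family $\mathcal F$ of $\exp(O(n\log d))$ graphs on $V$, each with at most $E+O(nk/\sqrt d)$ edges, such that every $k$-tree on $V$ is contained in a member of $\mathcal F$.*

*Proof.* Put $\ell=\lceil k/\sqrt d\rceil$. Given a $k$-tree $H$, walk around its junction tree, crossing each link twice. Cut the walk into consecutive pieces of $\ell$ steps, the last possibly shorter. There are $O(n/\ell)$ pieces. Let $Y_i$ be the union of the bags in the $i$th piece, and let $F\supseteq H$ be the union of the complete graphs on the sets $Y_i$.

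The bags in a piece form a subtree, so $Y_i$ induces a $k$-tree in $H$ with at most $k+1+\ell$ nodes. At most $\ell^2$ of its pairs are non-adjacent. Hence $|F\setminus H|=O(n\ell)$.

Consecutive sets $Y_i$ contain a common bag, so they differ in at most $2\ell$ nodes. The number of possible sequences is thus at most $2^n(en/2\ell)^{O(n)}$, and $n/\ell\le d$ by (2). QED

**Theorem 1** *Assume (2). For every finite $m$,*

$$|\mathcal A|\le z^{-m}\Lambda(7)\,e^{r+O(n\sqrt d)},\qquad|\mathcal B|\le z^{-m}\Lambda(6.25)\,e^{r+O(n\sqrt d)}.$$

*If $z=1$, the same holds for $m=\infty$, with $z^{-m}$ read as $1$.*

*Proof.* An acyclic orientation of a graph is determined by its in-degrees, because two different orientations with equal in-degrees differ on a directed cycle. So each skeleton belongs to at most $(d+1)^n$ states. Each skeleton has weight at least $z^m$, so it is enough to bound total weights of skeletons. If $H\subseteq F\in\mathcal F$, allowing arbitrary edges of $F\setminus H$ multiplies a total weight by at most $(1+z)^{|F\setminus H|}=e^{O(n\sqrt d)}$.

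For each $F\in\mathcal F$ that contains a $k$-tree with a tripod, fix one such $k$-tree and tripod. Every tripod has $u\ge n-7k-1$. Apply Lemma 3 with $M=\emptyset$ and sum over $F$. This gives the bound on $|\mathcal A|$.

Now let $G$ be the skeleton of a state of $\mathcal B$, and let $G'$ be as in the definition of $\mathcal B$. Since $G'$ has treewidth at most $k$, it lies in a $k$-tree on $V$, and that $k$-tree has no tripod. So there are $F,F'\in\mathcal F$ such that

$$G\subseteq F,\qquad|G\setminus F'|\le r,$$

where $F$ contains a $k$-tree $H$ with a tripod and $F'$ contains a $k$-tree $H'$ with none. For each such pair $(F,F')$, fix $H$, its tripod and $H'$, independently of $G$. Put $M=H\setminus F'$, so that $|G\cap M|\le r$. There are three cases.

- Some leg has fewer than $5k/4$ nodes. Then $u\ge n-6.25k-1$.
- We have $\xi>k^2/1000$.
- The tripod is firm. By Lemma 1, $|M|\ge k^2/1000-O(nk/\sqrt d)\ge k^2/2000$.

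In the last two cases $(\xi+|M|)/25\ge\kappa k^2$. In every case, Lemma 3 bounds the total weight for this pair by $\Lambda(6.25)e^{r+O(n\sqrt d)}$. It remains to sum over the pairs. QED

We turn to lower bounds. The following lemma converts edge probabilities into a supply of subgraphs with a prescribed number of edges.

**Lemma 5** *Let $H$ be a $k$-tree on $V$. Suppose that numbers $x_e\in[p/10,p]$, for $e\in H$, sum to at most $d+1$ at each node. Put $\mu=\sum_ex_e$ and $j=\lfloor\mu-40n\sqrt d\rfloor$. The subgraphs of $H$ with exactly $j$ edges and degrees at most $d-10\sqrt d$ have total weight at least*

$$(1+z)^E\exp\Big(-\sum_eI(x_e)-O(n\sqrt d)\Big).$$

*Proof.* Note that $nd/40\le pE/10\le\mu\le nd$. Form $G$ by keeping each edge independently with probability $y_e=(1-13/\sqrt d)x_e$. Each degree has mean at most $d-12\sqrt d$ and variance at most $d$. By Chebyshev's inequality, it is at most $d-10\sqrt d$ with probability at least $3/4$. Decreasing events in a product space are positively correlated [7], so all the degree conditions hold with probability at least $(3/4)^n$.

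Let $L(G)$ be the logarithm of the ratio between the probability of $G$ under $(y_e)$ and its probability under $p$. It is an affine function of the edge indicators, with coefficients $I'(y_e)$. Since $|I'|\le4$ on $[p/20,p]$, its mean is

$$\sum_eI(y_e)\le\sum_eI(x_e)+O(n\sqrt d).$$

By Bernstein's inequality, each of $L(G)$ and $|G|$ is within $20n\sqrt d$ of its mean, except with probability at most $2e^{-11n}$. So these two conditions and all the degree conditions hold together with probability at least $2^{-n}$.

Let $\nu_i$ count the subgraphs of $H$ with $i$ edges and degrees at most $d-10\sqrt d$. Changing measure from $(y_e)$ to $p$ shows that, for some $i$ within $40n\sqrt d$ of $\mu$, the weight $z^i\nu_i$ satisfies the claimed bound.

Counting deletions of one edge gives $i\nu_i\le E\nu_{i-1}$. For $i>j$ we have $i\ge\mu/2\ge zE/40$, and so $z^{i-1}\nu_{i-1}\ge z^i\nu_i/40$. We reach $j$ after $O(n\sqrt d)$ such steps. QED

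We apply this lemma to the graph built in Figure 1.

```
Procedure Spider
01. Put h = floor(0.98 k). Create a clique S on k+1 nodes, and three
    ordered legs with 2h, 2h and n-k-1-4h nodes.
02. Within each leg, join nodes whose positions differ by at most k.
03. Assign these k+1 triples to the nodes of S, one to each node:
        (y, ceil(k/2)+y, k-2y)         for 0 <= y <= floor(k/2),
        (floor(k/2)+1+y, y, k-1-2y)    for 0 <= y <  ceil(k/2).
04. Join the node with triple (s1, s2, s3) to the first s1 nodes of
    leg 1, the first s2 nodes of leg 2, and the first s3 of leg 3.
```

**Figure 1.** A $k$-tree with two short legs and a balanced junction.

Each coordinate of the triples takes each value $0,\dots,k$ once. Hence the earlier neighbors of every leg node form a clique of size $k$, and the spider is a $k$-tree with a tripod. Exactly $3N$ edges leave $S$, and at most $(3k+1)/2$ of them meet any one node of $S$.

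**Theorem 2** *Assume (2). There is an integer $m\in[nd/4,\,nd/2]$ for which*

$$|\mathcal A|\ge z^{-m}\Lambda(6.35)\,e^{-O(n\sqrt d)},\qquad|\Omega|\ge z^{-m}\Lambda(8)\,e^{-O(n\sqrt d)}.$$

*If $z=1$, the same holds for $m=\infty$.*

*Proof.* Call a leg node of the spider *middle* if it is not among the first $h$ or the last $h$ nodes of its leg. There are $n-k-1-6h$ middle nodes, consecutive in the third leg. Put $q=(1-\eta)p=d/(2k)$, and define

$$x_e=\begin{cases}pg'(2a)&\text{if } e \text{ lies in } S,\\ pg'(a)&\text{if } e \text{ joins } S \text{ to a leg},\\ q&\text{if } e \text{ lies in a leg and meets a middle node},\\ p&\text{otherwise.}\end{cases}$$

By (4), these numbers sum to at most $d+1$ at each node of $S$. A leg node has degree at most $2k$, and its sum is at most $d$:

- at a middle node, the sum is at most $2kq$;
- each of the last $h$ nodes has degree at most $1.98k$;
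- each of the first $h$ nodes has at least $0.02k$ neighbors in $S$, so its sum is at most $2kp-0.002kp$.

At most $k(n-k-1-6h)+N\le k(n-6.35k)$ edges meet middle nodes. Therefore

$$\sum_eI(x_e)\le p\,[JN+\kappa k(n-6.35k)].\tag{6}$$

Next consider the *path power*, the $k$-tree in which $v$ and $w$ are adjacent when $0<|v-w|\le k$. Give all its edges the value $\bar x=\mu/E$, where $\mu=\sum_ex_e$ is the sum for the spider. In the spider, the $N$ edges of $S$ have value at most $0.8p$. Between $N$ and $6k^2$ edges have value $p$, and all others have value at most $q$. Hence

$$\mu-qE\le-0.19pN+6\eta pk^2<0.$$

So $\bar x\le q$, and the values sum to at most $d$ at each node of the path power. Moreover, $I''\ge1/p$ gives

$$\sum_eI(x_e)-E\,I(\bar x)\ge\frac1{2p}\sum_e(x_e-\bar x)^2\ge\frac{pN}{100}\ge2p\kappa k^2.$$

With (6), this yields

$$E\,I(\bar x)\le p\,[JN+\kappa k(n-8k)].\tag{7}$$

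Lemma 5 applies to both $k$-trees with the same $j$. Put $m=j+n$. Since $q(E-4N)\le\mu\le n(d+1)/2$, this value lies in the stated range.

It remains to make the subgraphs connected. Cut the legs of the spider, or the whole path power, into intervals of between $k/3$ and $k$ nodes. These intervals, together with $S$ in the spider, are cliques that partition $V$. Choose a Hamiltonian path in each clique, and link consecutive cliques by fixed edges of the $k$-tree. This gives at least $(k/17)^n$ spanning trees, all with degrees at most $5$.

The union of such a tree with a subgraph from Lemma 5 is connected, has degrees at most $d$, and has at most $m$ edges. Each union has at most $d^n$ spanning trees, so it arises from at most $(2d)^n$ pairs. Since $k/d\ge1/(2z)$, the number of different unions is at least

$$\nu_j\Big(\frac k{34d}\Big)^n\ge z^{-m}\,(z^j\nu_j)\,68^{-n}.$$

Directing each union along an ordering of its $k$-tree gives a state of $\Omega$. For the spider this state is in $\mathcal A$. Now use Lemma 5 with (6) and (7). All these states remain available when $m=\infty$. QED

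Combining the two theorems gives the main result.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Let $1\le d<k$, $\eta=\min\{10^{-3},1-d/k\}$ and $7k\le n\le c\eta^2k\sqrt d$. Then there is $m\in[nd/4,\,nd/2]$ such that every $c\eta^2kd$-local chain on $\Omega(n,k,d,m)$ has mixing time at least*

$$\exp(\eta^2kd/100).$$

*If $d\ge0.999k$, the same holds on $\Omega(n,k,d,\infty)$.*

*Proof.* By (2), $r+O(n\sqrt d)=O(c\eta^2kd)$. Theorems 1 and 2, with (5), give

$$\frac{|\mathcal A|}{|\Omega|}\le e^{-(1/4-O(c))\eta^2kd},\qquad\frac{|\mathcal B|}{|\mathcal A|}\le e^{-(1/40-O(c))\eta^2kd}.$$

Also $\eta^2kd\ge1/c$. Take $c$ small and apply (1). QED

## 4 HEURISTIC WIDTH AND APPLICATIONS

Because induced width is NP-hard to compute, the generator in [9] constrains the width of an elimination ordering found by a heuristic [11]. This shrinks the state space, and might conceivably remove the trap. We show that it does not when $d\ge0.999k$.

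A *padded $k$-tree* is a $k$-tree with additional, mutually non-adjacent nodes, each joined to a nonempty clique of fewer than $k$ nodes. Call a heuristic *standard* if it returns an elimination ordering of the moral graph, and this ordering has width $k$ whenever the moral graph is a padded $k$-tree.

Minimum fill is standard, because padded $k$-trees are chordal. Minimum degree first removes the additional nodes, and then removes simplicial nodes of the $k$-tree, so it is standard too. So is minimum weight when all variables have the same number (at least two) of values, since it then coincides with minimum degree. Ties may be broken arbitrarily.

**Theorem 4** *Assume (2), with $c$ sufficiently small, and let $d\ge0.999k$. For any standard heuristic, consider the connected DAGs on $V$ with degrees at most $d$ and heuristic width at most $k$. Every $c\eta^2kd$-local chain on this set has mixing time at least $\exp(\eta^2kd/100)$.*

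*Proof.* Here $z=1$. The state space is a subset of $\Omega(n,k,d,\infty)$, so Theorem 1 still holds when $\mathcal A$ and $\mathcal B$ are defined within it. We must recover the bounds of Theorem 2.

Set aside $\lceil4n/\sqrt k\rceil$ nodes, and let $H$ be the spider or the path power on the other $n'$ nodes. By (2), $n'\ge6.9k$. This lower bound is all that Lemma 5, Figure 1 and the estimates (6) and (7) require. Using $n'$ in place of $n$ loses a factor of at most $2^{k(n-n')}=e^{O(n\sqrt d)}$.

The junction tree of $H$ consists of three paths, or one path, leaving a root bag. Put $\rho=\lceil\sqrt k\rceil$. Mark the root, every $\rho$th bag of each path, and the last bag of each path. At most $n/\rho+4$ bags are marked, and each node lies in at most $2\sqrt k$ of them.

Split each marked bag into three nearly equal parts. For each pair of parts, make their union the parent set of one of the nodes set aside. Every marked bag then becomes a clique of the moral graph. Give each unused node a single parent in $H$, choosing these parents to be distinct.

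Let $R$ be the set of edges of $H$ that lie in no marked bag. Suppose that $vw\in R$, with $w$ later than $v$. Then $v$ is dropped within $\rho$ steps after $w$ is introduced, on the same path. Each step introduces one node and drops one node, so $R$ has degrees at most $4\rho$.

Take any subgraph $G$ supplied by Lemma 5. Direct $G\cup R$ along the ordering of $H$, and add the arcs to the nodes set aside. Those nodes have degree at most $0.7k$. Every other degree grows by at most $4\rho+4\sqrt k+1\le10\sqrt d$. The moral graph is exactly $H$ with padding, so the DAG is connected and has heuristic width $k$. Each DAG arises from at most $2^{|R|}=e^{O(n\sqrt d)}$ graphs $G$.

When $H$ is the spider, extend each added parent set to a $k$-clique within a bag. Assign the new node to the leg that this clique meets, or to any leg if it meets none. This gives a $k$-tree on $V$ that has a tripod and contains the skeleton, so the DAG is in $\mathcal A$.

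Both bounds of Theorem 2 follow, and we conclude as in Theorem 3. QED

Now consider PMMixed with exact induced width, with its mixture probability fixed in $(0,1)$. Theorems 1–3 of [9] and their proofs show that this chain is symmetric and irreducible, with positive holding probabilities. It deletes at most one arc per step.

**Corollary 1** *There is a constant $C$ such that the following hold for PMMixed as $n\to\infty$.*

*(a) If $Cn^{2/3}\le k\le n/7$, $d=\lceil0.999k\rceil$ and the number of arcs is unconstrained, the mixing time is $\exp(\Omega(k^2))$. For $k=\lfloor n/7\rfloor$ it is $\exp(\Theta(n^2))$.*

*(b) If $d\ge C$ is fixed and $k=\lfloor n/7\rfloor$, the mixing time is $\exp(\Omega(n))$ for some bound $m\in[nd/4,\,nd/2]$ on the number of arcs.*

*Proof.* In both cases $\eta$ is bounded away from zero and (2) holds, so Theorem 3 gives the lower bounds.

For the upper bound in (a), there are at most $3^{n^2}$ states. Every positive transition probability, including every holding probability, is $\Omega(n^{-2})$. Irreducibility then gives conductance at least $\exp(-O(n^2))$, and the holding probabilities keep all eigenvalues $\Omega(n^{-2})$ away from $-1$. Cheeger's inequality and the spectral bound on mixing time [13] give $\exp(O(n^2))$. QED

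In particular, any bound $f(k)\,n^{O(1)}$ on the mixing time that is valid for all degree constraints must have $f(k)\ge\exp(\Omega(k^2))$.

## 5 CONCLUSION

We have shown that simultaneous constraints on induced width and degree can create a bottleneck for every local generator of Bayesian networks. In the worst case over the parameters, the $\exp(O(n^2))$ bound that follows from the ergodicity of PMMixed is the right answer, up to the constant in the exponent. For the parameters of Theorem 3, it does not help to reverse arcs, to swap arcs, or to resample all arcs at $c\eta^2k$ nodes in a single step.

Three questions remain open here. First, the trap has exponentially small probability, and we have not shown that PMMixed falls into it from its usual initial tree. Second, for $d<0.999k$ our proof needs a tuned bound on the number of arcs; we expect that the degree bound alone suffices. Third, our error terms require $k$ to be at least of order $n^{2/3}$, although the obstruction itself involves only $O(k)$ nodes. It would be interesting to know whether the bound $\exp(\Omega(k^2))$ persists down to logarithmic width.
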